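# A SHORT ANALYSIS OF TWO INTERIOR-POINT METHODS FOR MONOTONE LINEAR WEIGHTED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Potra's convergence theorems for the largest-step and predictor-corrector methods for the weighted complementarity problem (wCP). As in his paper, the problem is linear and monotone, the cone is the nonnegative orthant, and the starting point is strictly feasible. The largest step, the predictor and the corrector are all full Newton steps toward suitable targets, so one estimate, used with the three constants $7/6$, $2/3$ and $1$, proves both theorems. No formula for a steplength is needed. The theorems are obtained for the whole original range of parameters, and the guaranteed step of the largest-step method increases by a factor of $3/2$. The iteration bound for Fisher markets with linear utilities follows from a componentwise estimate.

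**Key words.** weighted complementarity, interior-point, path-following, predictor-corrector, Fisher equilibrium

**AMS subject classifications.** 90C51, 90C33

## 1. Introduction

The purpose of this paper is to simplify the proof of the main result of Potra [9]. That paper introduced the wCP, in which the complementarity condition $xs=0$ is replaced by $xs=w$ for a given $w\ge0$. For monotone linear problems it extended the largest-step method of McShane [6] and the predictor-corrector method of Mizuno, Todd and Ye [8]. Its main result [9, Theorems 4.2 and 4.5] says that, from any strictly feasible starting point, both methods stay near a central path and take steps bounded below by an explicit constant. Iteration bounds follow, including one of the same order as Ye's bound [12] for the Fisher market problem.

In [9] the two methods are analyzed separately, using a quoted lemma on the Newton system. For the predictor, a quartic inequality is transformed into a quadratic one, the quadratic is solved, its root is estimated, and the estimate is transformed back. Later papers study other algorithms, among them a full-Newton step method for monotone wCPs [1] and methods for sufficient wCPs [2, 10]. A short analysis of a modified Newton step for unweighted problems is given in [5, Section 4.2]. We are not aware of an earlier simplification of the two theorems of [9].

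Our proof has two parts. Lemma 3.1 says that a Newton step whose target is $\kappa$ neighborhood radii away misses it by at most $\kappa^2/\sqrt2$ radii. Lemma 3.2 says how far the target moves, measured in the radius *after* the step. With this choice of unit the steplength disappears from the inequalities, and each of the three steps reduces to a comparison of two numbers.

The ingredients of Lemma 3.1 are classical. The use of Newton steps toward targets as a common framework goes back at least to Jansen, Roos, Terlaky and Vial [4]. The bound on the second-order term is that of [8] (see also [3, Lemma 4.1]), and we prove it by a difference of squares, as in [11]. The sign argument for feasibility can be found in Mehlhorn and Saxena [7, Claim 5]. Estimating a predictor step by the triangle inequality is also an idea of [8]. Our contribution is to reduce both theorems, with their constants, to this one lemma. No outside result is used in the proofs.

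**Conventions.** Products, quotients, powers and inequalities of vectors are componentwise. We write $e$ for the all-ones vector, $\min c$ for the smallest component of $c$, $\|\cdot\|$ for the Euclidean norm, and $[x;s;y]$ for a stacked column vector. Formula numbers of [9], and our remarks on its misprints, refer to the preprint version.

## 2. The weighted complementarity problem

### 2.1. The monotone linear wCP

Let $P,Q\in\mathbb R^{(n+m)\times n}$, $a\in\mathbb R^{n+m}$ and $w\in\mathbb R^n_+$, and let $R\in\mathbb R^{(n+m)\times m}$ have full column rank. The feasible set is

$$\mathcal F=\{z=[x;s;y]:\ Px+Qs+Ry=a,\ x\ge0,\ s\ge0\},$$

and $\mathcal F^0$ consists of the feasible points with $x,s>0$. The wCP asks for

$$z\in\mathcal F\quad\text{with}\quad xs=w. \tag{2.1}$$

A point $z\in\mathcal F$ is an *$\varepsilon$-approximate solution* if $\|xs-w\|\le\varepsilon$. Throughout the paper the problem is *monotone*:

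$$Pu+Qv+Rd=0\quad\Longrightarrow\quad u^Tv\ge0. \tag{2.2}$$

### 2.2. The Fisher problem as a wCP

Consider $n_c$ consumers with budgets $w_i>0$, and $n_p$ goods. The utility coefficients are $U_{ij}\ge0$, with $\sum_jU_{ij}>0$ for each $i$. In the formulation of [9, 12], the vector $x$ has $n=n_c(n_p+1)$ components $\xi_i,x_{ij}$, the vector $s$ has components $\sigma_i,s_{ij}$, and $y=[q;p]$. The linear equations are

$$\xi_i-\sum_jU_{ij}x_{ij}=0,\qquad \sum_ix_{ij}=1,\qquad \sigma_i=q_i,\qquad s_{ij}=p_j-U_{ij}q_i .$$

The weight of $\xi_i\sigma_i$ is $w_i$, and the weight of $x_{ij}s_{ij}$ is zero. The equations have the form $Ax=b$, $s=A^Ty$ with $A$ of full row rank. Hence $R$ has full column rank, and (2.2) holds because $\operatorname{Ker}A\perp\operatorname{Ran}A^T$.

With $\beta=\frac{n_p+1}{2n_p}\|w\|_\infty$, the starting point is

$$x^0_{ij}=\frac1{n_c},\quad \xi^0_i=\frac1{n_c}\sum_jU_{ij},\quad q_i^0=\frac{\beta}{\xi^0_i},\quad p_j^0=2n_c\beta,\quad s^0=A^Ty^0. \tag{2.3}$$

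It is strictly feasible, since

$$\xi_i^0\sigma_i^0=\beta,\qquad x^0_{ij}s^0_{ij}=2\beta-\frac{\beta U_{ij}}{\sum_kU_{ik}}\in[\beta,2\beta]. \tag{2.4}$$

Formulas (3.1)–(3.3) of [9] have $n_p$ where (2.3) has $n_c$, which gives a feasible point only when $n_c=n_p$. The products (2.4) are the same as in [9].

## 3. Newton steps near the central path

Fix $z^0\in\mathcal F^0$ and put

$$c=x^0s^0,\qquad t_0=\frac{e^Tc}{n},\qquad \gamma=\frac{\min c}{t_0}\le1,\qquad \rho=1+\frac{\|c-w\|}{t_0}.$$

The central path is defined by $xs=w(t)$, where $w(t)=(1-t/t_0)w+(t/t_0)c$ for $0\le t\le t_0$. Clearly

$$w(t)\ge\gamma te,\qquad \|w(t)-w\|=(\rho-1)t,\qquad w((1-\theta)t)=(1-\theta)w(t)+\theta w. \tag{3.1}$$

All radii $r$ below lie in $(0,2\gamma/3]$. The neighborhood of radius $r$ is

$$\mathcal N(r)=\{[t;z]\in[0,t_0]\times\mathcal F:\ \|xs-w(t)\|\le rt\}.$$

It contains $[t_0;z^0]$. By (3.1), each of its points satisfies

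$$xs\ge(\gamma-r)te\ge\tfrac12rte,\qquad \|xs-w\|\le(\rho-1+r)t\le\rho t. \tag{3.2}$$

Thus the points with $t>0$ are strictly feasible, and they form the neighborhood $\mathcal N_2(w,c,r)$ of [9]. The points with $t=0$ solve (2.1).

The *Newton point* of $z$ for a *target* $\omega\in\mathbb R^n_+$ is $z'=[x';s';y']=z+[u;v;d]$, where

$$su+xv=\omega-xs,\qquad Pu+Qv+Rd=0. \tag{3.3}$$

**Lemma 3.1.** *Let $[t;z]\in\mathcal N(r)$ with $t>0$, and let $\omega\ge0$ and $0\le\tau\le t$. Then (3.3) has a unique solution, and the following hold.*

*(a) If $\|\omega-xs\|\le\kappa r\tau$, then $\|x's'-\omega\|\le\dfrac{\kappa^2}{\sqrt2}\,r\tau$.*

*(b) If $\|x's'-w(\tau)\|\le r'\tau$ for a radius $r'$, then $[\tau;z']\in\mathcal N(r')$.*

*Proof.* For any solution of $Pu+Qv+Rd=0$ consider the nonnegative vectors

$$f=\frac{(su+xv)^2}{xs},\qquad h=\frac{(su-xv)^2}{xs}.$$

Since $f-h=4uv$, monotonicity gives $e^Th\le e^Tf$. In particular, $su+xv=0$ forces $f=h=0$, hence $u=v=0$, and then $d=0$. So the square system (3.3) is nonsingular.

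(a) We have $x's'-\omega=uv$. By (3.2), $e^Tf\le2\|\omega-xs\|^2/(rt)\le2\kappa^2r\tau$. Therefore

$$4\|uv\|=\|f-h\|\le\sqrt{\|f\|^2+\|h\|^2}\le\sqrt2\,e^Tf\le2\sqrt2\,\kappa^2r\tau .$$

(b) The point $z'$ satisfies the linear equations. Moreover $x's'\ge(\gamma-r')\tau e\ge0$, and $sx'+xs'=xs+\omega>0$. So $x_i'$ and $s_i'$ do not have opposite signs, and one of them is positive. Hence $x',s'\ge0$. ∎

**Lemma 3.2.** *Let $[t;z]\in\mathcal N(\alpha)$, and let $\lambda>0$ satisfy $(1+\lambda)\alpha\le1$. If $0\le\theta\le\lambda\alpha/\rho$, then*

$$\theta\|w-xs\|\le\lambda\alpha(1-\theta)t.$$

*Proof.* By (3.2), $\theta\|w-xs\|\le\big(\theta\rho-\theta(1-\alpha)\big)t\le(\lambda\alpha-\theta\lambda\alpha)t$. ∎

## 4. The two interior-point methods

From an iterate $[t;z]$, each method searches along the Newton points $z(\theta)$, $0\le\theta\le1$, of a nonnegative target that is affine in $\theta$. Then $z(\theta)$ is affine in $\theta$ as well. We always write $\tau=(1-\theta)t$. By Lemma 3.1(b), $[\tau;z(\theta)]\in\mathcal N(r)$ if and only if

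$$\|x(\theta)s(\theta)-w(\tau)\|\le r\tau. \tag{4.1}$$

Call $\theta^+$ a *boundary step* for the radius $r$ if (4.1) holds on $[0,\theta^+]$, with equality at $\theta^+$. The right side of (4.1) vanishes at $\theta=1$, so continuity gives:

> (B) If (4.1) is strict on $[0,\theta^*]$, then boundary steps exist, and all of them exceed $\theta^*$.

In that case both steplength rules of [9] give boundary steps: the first point of equality [9, (4.13)], and the right endpoint of the longest interval $[0,\hat\theta]$ on which (4.1) holds [9, (4.7), (4.18)]. We allow any boundary step. If $\theta^+=1$, then $z(1)$ solves (2.1) and is returned as the last iterate.

### 4.1. The largest-step method

Choose $\alpha$ with $\gamma/3\le\alpha\le2\gamma/3$.

**Algorithm 1** (*Largest Step*). For $k=0,1,\dots$, with $[t;z]=[t_k;z^k]$:

1. Let $z(\theta)$ be the Newton point of $z$ for the target $w((1-\theta)t)$.
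2. Let $\theta_k$ be a boundary step for the radius $\alpha$.
3. Set $t_{k+1}=(1-\theta_k)t_k$ and $z^{k+1}=z(\theta_k)$.

**Theorem 4.1.** *For a monotone wCP (2.1) and any $z^0\in\mathcal F^0$, Algorithm 1 is well defined, and*

$$[t_k;z^k]\in\mathcal N(\alpha),\qquad t_{k+1}=(1-\theta_k)t_k,\qquad \theta_k>\frac{\alpha}{6\rho}.$$

*Proof.* Let $[t;z]\in\mathcal N(\alpha)$ with $t>0$, and let $0\le\theta\le\alpha/(6\rho)$. Since $\alpha\le2/3$, Lemma 3.2 applies with $\lambda=1/6$. Together with (3.1) it gives

$$\|w(\tau)-xs\|\le(1-\theta)\|w(t)-xs\|+\theta\|w-xs\|\le\tfrac76\,\alpha\tau .$$

By Lemma 3.1(a) with $\kappa=7/6$,

$$\|x(\theta)s(\theta)-w(\tau)\|\le\frac{49}{36\sqrt2}\,\alpha\tau<\alpha\tau .$$

The theorem follows from (B) by induction on $k$. ∎

This contains [9, Theorem 4.2], where the lower bound is $\alpha/(9\rho)$.

### 4.2. The predictor-corrector method

Choose $\alpha$ and $\bar\alpha$ with

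$$\gamma/3\le\alpha<\bar\alpha\le2\gamma/3,\qquad 4\alpha/3\le\bar\alpha\le\sqrt2\,\alpha .$$

The predictor of [9] takes the fraction $\theta$ of the Newton step for the target $w$. Because (3.3) is linear, this is the full Newton step for the target $(1-\theta)xs+\theta w$.

**Algorithm 2** (*Predictor-Corrector*). For $k=0,1,\dots$, with $[t;z]=[t_k;z^k]$:

1. *Predictor.* Let $z(\theta)$ be the Newton point of $z$ for the target $(1-\theta)xs+\theta w$, and let $\theta_k$ be a boundary step for the radius $\bar\alpha$. Set $t_{k+1}=(1-\theta_k)t_k$ and $\bar z^k=z(\theta_k)$.
2. *Corrector.* Let $z^{k+1}$ be the Newton point of $\bar z^k$ for the target $w(t_{k+1})$.

**Theorem 4.2.** *For a monotone wCP (2.1) and any $z^0\in\mathcal F^0$, Algorithm 2 is well defined, and*

$$[t_k;z^k]\in\mathcal N(\alpha),\qquad [t_{k+1};\bar z^k]\in\mathcal N(\bar\alpha),\qquad t_{k+1}=(1-\theta_k)t_k,\qquad \theta_k>\frac{2\alpha}{3\rho}.$$

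*Proof.* Let $[t;z]\in\mathcal N(\alpha)$ with $t>0$, let $0\le\theta\le2\alpha/(3\rho)$, and put $\omega=(1-\theta)xs+\theta w$. Since $\alpha\le3\bar\alpha/4\le1/2$, Lemma 3.2 applies with $\lambda=2/3$. Together with (3.1) it gives

$$\|\omega-xs\|=\theta\|w-xs\|\le\tfrac23\,\alpha\tau,\qquad \|\omega-w(\tau)\|=(1-\theta)\|xs-w(t)\|\le\alpha\tau .$$

By Lemma 3.1(a) with $\kappa=2/3$,

$$\|x(\theta)s(\theta)-w(\tau)\|\le\Big(\frac4{9\sqrt2}+1\Big)\alpha\tau<\tfrac43\,\alpha\tau\le\bar\alpha\tau .$$

So (B) proves the claims about the predictor. If $t_{k+1}>0$, apply Lemma 3.1 at $[t_{k+1};\bar z^k]$ with $r=\bar\alpha$, $\tau=t_{k+1}$ and $\kappa=1$. By (a), the corrector misses $w(t_{k+1})$ by at most $\bar\alpha t_{k+1}/\sqrt2\le\alpha t_{k+1}$. By (b), $[t_{k+1};z^{k+1}]\in\mathcal N(\alpha)$, which completes the induction. ∎

This is [9, Theorem 4.5], with the predictor steplength defined by [9, (4.18)].

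### 4.3. Iteration bounds

Let $K=18$ for Algorithm 1 and $K=9/2$ for Algorithm 2. The next two results give Corollaries 4.3, 4.4, 4.6 and 4.7 of [9] with explicit constants.

**Corollary 4.3.** *Let (2.1) be monotone, let $z^0\in\mathcal F^0$, and put $D=(x^0)^Ts^0/n+\|x^0s^0-w\|$. For either algorithm and any $\varepsilon>0$, the iterate $z^k$ is an $\varepsilon$-approximate solution whenever*

$$k\ge\frac{KD}{\min x^0s^0}\,\log\frac D\varepsilon .$$

*Proof.* We have $D=\rho t_0$. Since $\alpha\ge\gamma/3$, every step exceeds $\gamma/(K\rho)=\min c/(KD)$. By (3.2),

$$\|x^ks^k-w\|\le\rho t_k\le D\exp\Big(-\frac{k\min c}{KD}\Big).\qquad ∎$$

**Corollary 4.4.** *For the Fisher problem with starting point (2.3), and $0<\varepsilon\le\|w\|_\infty$, either algorithm finds an $\varepsilon$-approximate solution in at most*

$$\Big\lceil4K\sqrt n\,\log\frac{4\sqrt n\,\|w\|_\infty}{\varepsilon}\Big\rceil=O\Big(\sqrt{n_cn_p}\,\log\frac{(n_c+n_p)\|w\|_\infty}{\varepsilon}\Big)$$

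*iterations.*

*Proof.* We have $\beta\le\|w\|_\infty\le2\beta$. By (2.4), $\min c\ge\beta$, and all components of $c$ and $w$ lie in $[0,2\beta]$. Hence $D\le2\beta+2\beta\sqrt n\le4\beta\sqrt n$. Now use Corollary 4.3 and $n\le2n_cn_p\le(n_c+n_p)^2$. ∎

### 4.4. Comparison with the original proofs

For Algorithm 1 our estimate follows the same route as [9]. Lemma 3.2 removes the denominator $1-\theta$ from the final inequality and gives the better constant. We also prove two facts that [9] respectively quotes and leaves implicit: the lemma on the Newton system, and the nonnegativity of the new iterate.

For Algorithm 2 the coefficients of the quartic, the change of variable, the root formula and the estimates of the root are all eliminated. This also avoids a slip. The substitution that makes [9, (4.19)] quadratic is $\phi=\theta^2/(1-\theta)$, and its inverse is

$$\theta=\frac{2\phi}{\phi+\sqrt{\phi^2+4\phi}}.$$

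The factor $4$ is missing from [9, (4.23)], so that formula must be corrected to agree with the definition [9, (4.18)]. The proof in [9] ends with the inequality $\theta\ge\sqrt\phi$, which fails for the correct inverse because $\theta^2=(1-\theta)\phi$. Theorem 4.2 shows that the stated bound $2\alpha/(3\rho)$ is nevertheless true.

For the Fisher problem, the observation that $c$ and $w$ lie in one cube replaces the expansions of $\|c-w\|^2$ and $\|c\|^2$.

## 5. Conclusions

For a monotone linear wCP with a strictly feasible starting point, the convergence theorems for both methods of [9] follow from one estimate for a Newton step. When distances are measured in the radius after the step, what remains to be checked is

$$\frac{(7/6)^2}{\sqrt2}<1,\qquad \frac{(2/3)^2}{\sqrt2}<\frac13,\qquad \frac{\bar\alpha}{\sqrt2}\le\alpha,$$

for the largest step, the predictor and the corrector, respectively.
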